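# ε-discrepancy multisets of size poly(n)/ε² in $Z_p^n$ for $\varepsilon\le p^{-c}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $c>0$. For every prime $p$, every $n$ and every $\varepsilon\le p^{-c}$ we construct a multiset of $\mathrm{poly}(n)/\varepsilon^2$ vectors in $Z_p^n$ whose nontrivial Fourier coefficients are at most $\varepsilon$ in absolute value. The polynomial has degree $2\lceil 1/c\rceil+3$, and the construction takes deterministic time polynomial in $n/\varepsilon$. When $n\ge3$ and $p\ge n/\varepsilon$ no vector is repeated; in this range the set of Alon and Mansour has $(p-1)^2$ vectors. The dependence on $\varepsilon$ is optimal for $\varepsilon\ge p^{-n/2}$. For fixed $n$ and $\delta>0$ and large $p$, a second multiset improves on the probabilistic bound whenever $\varepsilon\le\exp(-(\log p)^{1/2+\delta})$.

## 1 Introduction

Let $p$ be a prime and $\omega=e^{2\pi i/p}$. The discrepancy of a multiset $A$ in $Z_p^n$ at $\alpha\in Z_p^n$ is

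$$DISC_A(\alpha)=\frac1{|A|}\Big|\sum_{z\in A}\omega^{\langle\alpha,z\rangle}\Big|,$$

where vectors are counted with multiplicity.

**Definition 1** We call $A$ an *$\varepsilon$-discrepancy multiset* if $DISC_A(\alpha)\le\varepsilon$ for all $\alpha\ne0$. If it has no repeated vector, it is an *$\varepsilon$-discrepancy set*.

Parseval's identity gives $|A|\ge1/(\varepsilon^2+p^{-n})$, so the order $1/\varepsilon^2$ cannot be improved for $\varepsilon\ge p^{-n/2}$. For $p\ge n/\varepsilon$, Alon and Mansour [AM95] gave an explicit $\varepsilon$-discrepancy set of size $(p-1)^2$. This is $O(n^2/\varepsilon^2)$ when $\varepsilon$ is of order $n/p$, but the set does not shrink as $\varepsilon$ grows.

We obtain the optimal dependence on $\varepsilon$, together with a polynomial dependence on $n$, for every $\varepsilon$ that is polynomially small in $p$. Throughout, put

$$d=\left\lceil\frac{\log p}{\log(1/\varepsilon)}\right\rceil .$$

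**Theorem 1.1** *Let $p$ be a prime, $n\ge1$ and $0<\varepsilon<1$. There is an $\varepsilon$-discrepancy multiset in $Z_p^n$ of size at most*

$$M=\frac{180\,d^2\,(2n)^{2d+3}}{\varepsilon^2},$$

*and it can be computed deterministically in time polynomial in $p$ and $M$. If $n\ge3$ and $p\ge n/\varepsilon$, the same holds with a set in place of a multiset.*

For example, at $\varepsilon=p^{-1/3}$ the size is $O(n^9p^{2/3})$. The theorem is of interest when $d$ is small. For fixed $n$ we can also handle large $d$.

**Theorem 1.2** *Fix $n$. For every odd prime $p$ and $0<\varepsilon\le1/2$ there is an $\varepsilon$-discrepancy multiset in $Z_p^n$ of size $O_n\big(d^2(\log\log p)^{2n}/\varepsilon^2\big)$. It can be computed deterministically in time polynomial in $p^n$ and $1/\varepsilon$.*

Earlier algebraic constructions reach size $\mathrm{poly}(n)/\varepsilon^2$ only when the arithmetic of the group suits the target size.

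- Constructions over fields of characteristic $p$, such as those of [AGHP92, AM95], have sizes close to powers of $p$.
- Azar, Motwani and Naor [AMN98] use a field of order $q\equiv1\pmod p$, so their sample space has more than $p$ points.
- Katz's estimate [Kat89] applies to cyclic groups of order $q^k-1$. The constructions for general prime or composite moduli in [AIK+90, RSW93, BDF+11] lose factors depending on the modulus.

Bias amplification works for all parameters. Building on Ta-Shma [TS17], Jalan and Moshkovitz [JM21] obtained size $n(\log p)^{O(1)}/\varepsilon^{2+o(1)}$. See [JMRW22] for arbitrary groups and [CC26, HMZ26] for recent work on $Z_2^n$. These bounds are better than ours when $n$ is large, but they contain an unbounded factor $\varepsilon^{-o(1)}$. For fixed $d$, Theorem 1.1 has neither this factor nor a factor $\log p$.

Random choice gives size $O(n\log p/\varepsilon^2)$ [AR94]. Theorem 1.1 is asymptotically smaller than this when $d$ is fixed and $n^{2d+2}=o(\log p)$. Theorem 1.2 is asymptotically smaller when $\log(1/\varepsilon)$ grows faster than $\sqrt{\log p}\,(\log\log p)^n$.

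The proof of Theorem 1.1 takes characters of order $p$ from an elliptic curve in characteristic 2. The closest earlier estimate is that of Shparlinski and Voloch [SV14]. They bound character sums over the points of an elliptic curve whose $x$-coordinate lies in a translate of a subfield. Our passage to a subfield is a form of Weil descent, as in their work and in [GHS02]. Cayley-type graphs arising from curves in their Jacobians are studied in [FFKW26].

The main difficulty is the dependence on $n$. Choosing $n$ elliptic curve points by independent quadratic equations produces a curve of genus exponential in $n$. We use instead the classical Artin–Mumford curve $(u^r+u)(v^r+v)=a$. It has genus only $(r-1)^2$, yet admits $r-1$ independent maps to a single elliptic curve. The parameter $a$ can be chosen to make the order of that elliptic curve divisible by $p$.

## 2 Construction of an ε-discrepancy multiset

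Let $p$ be odd. Let $r$ be the smallest power of 2 greater than $n$, so that $r\le2n$. Let $q\ge4$ be a power of $r$, let $k\ge1$, and put

$$Q=q^k,\qquad \Delta=r^{k+1}.$$

Thus $F_r\subset F_q\subset F_Q$. Fix distinct $\lambda_1,\dots,\lambda_n\in F_r^*$. The additive polynomial

$$T(w)=w+w^2+w^4+\dots+w^{r/2}$$

satisfies $T(w)^2+T(w)=w^r+w$. Its restriction to $F_r$ is the trace to $F_2$.

For $a\in F_Q^*$, let $E$ be the elliptic curve

$$y^2+y=x+a/x .$$

In the coordinates $(X,Y)=(x,xy)$ it has Weierstrass equation $Y^2+XY=X^3+aX$. Its origin $O$ lies over $x=\infty$, and negation is $(x,y)\mapsto(x,y+1)$.

Put

$$C=\{(u,v)\in F_Q^2:\ (u^r+u)(v^r+v)=a\}.$$

For $(u,v)\in C$ and $1\le i\le n$ define

$$\pi_i(u,v)=\big(\lambda_i(u^r+u),\ T(\lambda_iu+v/\lambda_i)\big).$$

This point $(x,y)$ lies in $E(F_Q)$, because

$$y^2+y=\lambda_i(u^r+u)+(v^r+v)/\lambda_i=x+a/x .$$

For $c\in F_r$ we have

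$$\pi_i(u,v+c)=(-1)^{T(c/\lambda_i)}\,\pi_i(u,v).\tag{1}$$

Write $\pi=(\pi_1,\dots,\pi_n)$.

Given $\beta\in F_Q$ and $\gamma\in F_Q^*$, let

$$B=\{(u,v)\in C:\ u\in\beta+\gamma F_q\}.$$

Put $t_c=(c+\beta)/\gamma$ for $c\in F_r$. Call $(\beta,\gamma)$ *admissible* if the $kr$ elements $t_c^{q^j}$, with $c\in F_r$ and $0\le j<k$, are distinct.

Finally, suppose that $p$ divides $|E(F_Q)|$, and fix a homomorphism $\varphi$ of $E(F_Q)$ onto $Z_p$. Our multiset is

$$A=\{z(P):P\in B\},\qquad z(P)=\big(\varphi(\pi_1P),\dots,\varphi(\pi_nP)\big).$$

The analysis uses three known results.

**Fact 1** (Lachaud and Wolfmann [LW90]). As $a$ ranges over $F_Q^*$, the order $|E(F_Q)|$ takes every value divisible by 4 in $[Q+1-2\sqrt Q,\ Q+1+2\sqrt Q]$. In particular, each positive integer $m\le\sqrt Q$ divides $|E(F_Q)|$ for some $a$.

**Fact 2** (Artin–Schreier theory; see [GS91]). Let $W\subset F_Q(t)$ be a finite additive group. Suppose that each nonzero $f\in W$ has $\nu(f)\ge1$ poles on the projective line over $\overline{F}_Q$, all simple. Adjoining the roots of $y^2+y=f$ for all $f\in W$ gives an extension of degree $|W|$, with constant field $F_Q$ and genus $\sum_{f\ne0}(\nu(f)-1)$.

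**Fact 3** (Weil; see [Ros02, Chapters 5 and 9]). Let $\mathcal X$ be a smooth, projective, geometrically irreducible curve of genus $g$ over $F_q$. Then $\big||\mathcal X(F_q)|-q-1\big|\le2g\sqrt q$. If $\chi$ is a finite-order character of its divisor class group that is nontrivial on the classes of degree zero, then

$$\Big|\sum_{P\in \mathcal X(F_q)}\chi(P)\Big|\le(2g-2)\sqrt q .$$

**Claim 2.1** *If $q\ge16kr^2$, a uniformly random $(\beta,\gamma)$ is admissible with probability greater than $1/2$.*

**Proof:** For $k=1$ every pair is admissible, so let $k\ge2$. Failure means that $t_{c'}=t_c^{q^j}$ for some $c,c'\in F_r$ and $0<j<k$.

If $c=c'$, then $t_c$ has degree less than $k$ over $F_q$. There are at most $2\sqrt Q$ such elements, and $t_c$ is uniform in $F_Q$. If $c\ne c'$, then $(t_c,t_{c'})$ is a uniform pair of distinct elements. Hence the failure probability is at most

$$\frac{2r}{\sqrt Q}+\frac{kr^2}{Q-1}\le\frac{2r+kr^2}{q}<\frac12 .\qquad\square$$

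The next claim is the main step. It does not involve $p$.

**Claim 2.2** *Let $a\in F_Q^*$ and let $(\beta,\gamma)$ be admissible. Then $\big||B|-q\big|\le3k\Delta\sqrt q$. Moreover, $\pi(B)$ lies in one coset of a subgroup $H$ of $E(F_Q)^n$ with the following properties.*

1. *$H$ contains $(\Delta E(F_Q))^n$.*
2. *Every character $\chi$ of $E(F_Q)^n$ that is nontrivial on $H$ satisfies*
$$\Big|\sum_{P\in B}\chi(\pi P)\Big|\le3k\Delta\sqrt q .$$

**Proof:** We identify $B$ with almost all the $F_q$-points of a curve of genus at most $k\Delta$.

*The curve.* Let $\sigma$ act on $F_Q(t)$ by fixing $t$ and raising coefficients to the $q$th power. Put

$$u=\beta+\gamma t,\qquad h_0=\frac a{u^r+u},\qquad h_j=\sigma^jh_0\quad(0\le j<k).$$

The poles of $h_j$ are the $r$ points $t_c^{q^j}$, and they are simple. By admissibility, different $h_j$ have no common pole.

Let $L=F_Q(t,v_0,\dots,v_{k-1})$, where

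$$v_j^r+v_j=h_j.\tag{2}$$

Clearly $[L:F_Q(t)]\le r^k$. For $\mu\in F_r^k$, the element $y=T(\sum_j\mu_jv_j)$ satisfies $y^2+y=\sum_j\mu_jh_j$. Apply Fact 2 to the group of these $r^k$ functions. It shows that $L$ has degree exactly $r^k$, constant field $F_Q$, and genus

$$g\le r^k\cdot kr=k\Delta .$$

Since the degree is $r^k$, the equations (2) give a presentation of $L$ over $F_Q(t)$. Hence, for each $c\in F_r$, there is an automorphism $\tau_c$ over $F_Q(t)$ that sends $v_0$ to $v_0+c$ and fixes the other $v_j$. Likewise, $\sigma$ extends to $L$ by $\sigma v_j=v_{j+1}$, with indices modulo $k$. This extension has order $k$. Its fixed field is therefore the function field of a smooth, projective, geometrically irreducible curve $\mathcal X$ over $F_q$, whose function field over $F_Q$ is $L$.

Away from $t=\infty$ and the poles of the $h_j$, the equations (2) define a smooth affine model. A point of this model is $F_q$-rational on $\mathcal X$ exactly when $t\in F_q$ and $v_{j+1}=v_j^q$ for all $j$ modulo $k$. These points correspond bijectively to $B$, through $(u,v)=(\beta+\gamma t,v_0)$.

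At most $r^k$ points lie over $t=\infty$. A pole can belong to $F_q$ only if $k=1$, and then at most $r^2$ points lie over the poles. So $B$ omits at most $2\Delta$ points of $\mathcal X(F_q)$. Since $q\ge4$, Fact 3 gives the estimate for $|B|$.

*The subgroup.* The formula $\pi_i(u,v_0)$ defines a morphism $\psi_i:\mathcal X\to E$ over $F_Q$. Over the field $F_Q(u^r+u)$, the field $L$ has degree $\Delta$ and the pulled-back function field of $E$ has degree 2. Hence $\deg\psi_i=\Delta/2$. As in (1),

$$\psi_i\circ\tau_c=(-1)^{T(c/\lambda_i)}\psi_i.\tag{3}$$

For a divisor $D=\sum_Pm_P(P)$ defined over $F_Q$, put

$$\Psi_i(D)=\sum_Pm_P\,\psi_i(P)\in E(F_Q),\qquad \Psi=(\Psi_1,\dots,\Psi_n).$$

The push-forward of a principal divisor is principal, and a principal divisor on $E$ sums to zero. Thus $\Psi$ vanishes on principal divisors.

Let $H$ be the image under $\Psi$ of the degree-zero divisors defined over $F_q$. For $P,P'\in B$ we have $\pi P-\pi P'=\Psi((P)-(P'))\in H$. If $\chi$ is nontrivial on $H$, then Fact 3 applies to $\chi\circ\Psi$ and gives

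$$\Big|\sum_{P\in B}\chi(\pi P)\Big|\le2k\Delta\sqrt q+2\Delta\le3k\Delta\sqrt q .$$

This proves property 2.

*Independence of the maps.* Fix $i$ and $R\in E(F_Q)$, and put

$$D=\psi_i^*\big((R)-(O)\big),\qquad D'=\sum_{j=0}^{k-1}\sigma^jD .$$

The divisor $D'$ has degree zero and is defined over $F_q$. Also $\Psi_i(D)=(\Delta/2)R$. We show that

$$2\,\Psi_l(\sigma^jD)=0\qquad\text{whenever }(l,j)\ne(i,0).\tag{4}$$

It suffices to find a $\tau_c$ that fixes $\sigma^jD$ and negates $\psi_l$, since then $\Psi_l(\sigma^jD)$ equals its own negative.

If $j\ne0$, then $\sigma^jD$ is pulled back from the subfield $F_Q(t,v_j)$, so every $\tau_c$ fixes it. By (3), any $c$ with $T(c/\lambda_l)=1$ works.

If $j=0$ and $l\ne i$, then $c\mapsto T(c/\lambda_i)$ and $c\mapsto T(c/\lambda_l)$ are distinct nonzero $F_2$-linear forms on $F_r$. Choose $c$ on which the first is 0 and the second is 1. By (3), $\tau_c$ fixes $\psi_i$, hence $D$, and negates $\psi_l$.

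This proves (4). Therefore the element $2\Psi(D')$ of $H$ has $i$th coordinate $\Delta R$ and all other coordinates zero. As $i$ and $R$ were arbitrary, property 1 follows. $\square$

**Theorem 2.3** *Let $p$ be an odd prime dividing $|E(F_Q)|$, and let $(\beta,\gamma)$ be admissible. Then*

$$\big||A|-q\big|\le3k\Delta\sqrt q,\qquad \Big|\sum_{z\in A}\omega^{\langle\alpha,z\rangle}\Big|\le3k\Delta\sqrt q\quad\text{for all }\alpha\ne0 .$$

**Proof:** Since $\Delta$ is a power of 2, $\varphi$ maps $\Delta E(F_Q)$ onto $Z_p$. For $\alpha\ne0$, the character $(R_1,\dots,R_n)\mapsto\omega^{\sum_i\alpha_i\varphi(R_i)}$ is therefore nontrivial on $H$. Apply Claim 2.2. $\square$

**Proof of Theorem 1.1:** For $p=2$, the powering construction of [AGHP92] has size at most $(2n/\varepsilon)^2$. So let $p$ be odd.

Let $q$ be the least power of $r$ with

$$q\ge(12\,d\,r^{d+1}/\varepsilon)^2,$$

and let $k$ be the least positive integer with $q^k\ge p^2$. Since $q^d\ge\varepsilon^{-2d}\ge p^2$, we have $k\le d$. Also $Q\le qp^2$.

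Fact 1 provides an $a$ such that $p$ divides $|E(F_Q)|$, and Claim 2.1 provides an admissible pair. Our choice of $q$ gives

$$3k\Delta\sqrt q\le\varepsilon q/4.\tag{5}$$

By Theorem 2.3, $A$ has discrepancy at most $\varepsilon/3$ at every $\alpha\ne0$, and

$$|A|\le\tfrac54q\le180\,d^2r^{2d+3}/\varepsilon^2\le M .$$

The field $F_Q$, the element $a$, the homomorphism $\varphi$, the pair $(\beta,\gamma)$ and the set $B$ can all be found by enumeration in time polynomial in $Q$.

It remains to avoid repetitions when $n\ge3$ and $p\ge n/\varepsilon$. If $q\ge p^2$ or $p<128n/\varepsilon$, then $(p-1)^2\le M$ and we use the set of [AM95]. Assume therefore that $q<p^2$ and $p\ge128n/\varepsilon$. Then $d\ge k\ge2$ and $Q\ge q^2$.

Apply Theorem 2.3 with $(Q,1)$ in place of $(q,k)$, so that the index set is all of $C$. It gives $|C|\le2Q$ and

$$\Big|\sum_{P\in C}\omega^{\langle\alpha,z(P)\rangle}\Big|\le3r^2\sqrt Q\qquad(\alpha\ne0).$$

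By orthogonality of characters,

$$\#\{(P,P')\in C^2:z(P)=z(P')\}\le 4Q^2/p^n+9r^4Q,$$

and, for each $i$,

$$\#\{P\in C:z_i(P)=0\}\le 2Q/p+3r^2\sqrt Q .$$

Call $P\in B$ *bad* if $z(P)$ has a zero coordinate, or if $z(P)=z(P')$ for some $P'\in B$ with a different $u$-coordinate. Choose $(\beta,\gamma)$ uniformly. The line $\beta+\gamma F_q$ contains a given element with probability $q/Q$. It contains two given distinct elements with probability at most $q^2/Q^2$. The expected number of bad points is thus at most

$$\frac{4q^2}{p^n}+\frac{9r^4q^2}{Q}+\frac{2nq}{p}+\frac{3nr^2q}{\sqrt Q}\ \le\ \frac{4nq}p+12r^4\ \le\ \frac{\varepsilon q}{16}.$$

Here we used $n\ge3$, $q<p^2$, $p\ge128n/\varepsilon$ and $q\ge576r^6/\varepsilon^2$. By Markov's inequality and Claim 2.1, some admissible pair has at most $\varepsilon q/8$ bad points. We find such a pair by enumeration and delete its bad points.

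The map $z$ is injective on the remaining points. For points with different $u$-coordinates this holds by definition. Two distinct points with the same $u$-coordinate have the form $(u,v)$ and $(u,v+c)$ with $c\in F_r^*$. The kernel of $w\mapsto T(cw)$ on $F_r$ has only $r/2-1<n$ nonzero elements, so $T(c/\lambda_i)=1$ for some $i$. By (1), the $i$th coordinates of the two images are negatives of each other. They are nonzero and $p$ is odd, so they differ.

By (5), the resulting set has at least $5q/8$ elements, and its nontrivial character sums are at most $3\varepsilon q/8$ in absolute value. It is therefore an $\varepsilon$-discrepancy set. $\square$

## 3 Applications and extensions

### 3.1 Interpolation of multivariate polynomials

Let $P=\sum_{\alpha}c_\alpha x^\alpha$ be a polynomial in $n$ variables with integer coefficients, degree less than $p$ in each variable, and $\sum_\alpha|c_\alpha|\le S$, where $S\ge1$. Suppose that $P$ can be evaluated only at vectors of $p$th roots of unity, with an error smaller than $1/6$.

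Take $A$ from Theorem 1.1 with $\varepsilon=1/(3S)$. As in [AM95], expanding $P$ into monomials gives, for every $\alpha\in\{0,\dots,p-1\}^n$,

$$\Big|\frac1{|A|}\sum_{z\in A}P(\omega^{z_1},\dots,\omega^{z_n})\,\omega^{-\langle\alpha,z\rangle}-c_\alpha\Big|\le\varepsilon S=\frac13 .$$

Any coefficient can thus be recovered by rounding, from one fixed list of evaluations. If $p\le S^{O(1)}$, the list has $\mathrm{poly}(n)\,S^2$ points. The set of [AM95] uses $(p-1)^2$ points on the same grid.

### 3.2 A fixed number of variables

For large $d$ we use discrete logarithms, as Katz does [Kat89], and round them to $Z_p$. Only the few values close to a rounding boundary are rounded at random.

**Proof of Theorem 1.2:** Write $\mathbf e(y)=e^{2\pi iy}$ and $\eta=1/\lceil\ln p\rceil$. Let $K$ be the convolution of the indicator of $[-1/2,1/2]$ with the uniform density on $[-\eta/2,\eta/2]$. Its Fourier transform is

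$$\widehat K(\tau)=\frac{\sin\pi\tau}{\pi\tau}\cdot\frac{\sin\pi\eta\tau}{\pi\eta\tau}.$$

Splitting the following sum at $|\tau+j|=1/\eta$ gives

$$1\le\Lambda:=\sup_\tau\sum_{j\in\mathbb Z}|\widehat K(\tau+j)|=O(\log(2/\eta))=O(\log\log p).$$

Let $q$ be a power of 2 of order $(nd\Lambda^n/\varepsilon)^2$, with a sufficiently large implied constant. Let $k$ be least with $q^{k-1}\ge p^2$, so that $2\le k\le d+1$. Put $N=q^k-1\ge p^2q/2$.

Choose roots $\theta_1,\dots,\theta_n\in F_{q^k}$ of $n$ distinct monic irreducible polynomials of degree $k$ over $F_q$. Fix a discrete logarithm $\mathrm{ind}:F_{q^k}^*\to Z_N$. For $x\in F_q$ put

$$y_i(x)=\mathrm{ind}(\theta_i-x)/N+s_i\in\mathbb R/\mathbb Z .$$

By averaging over the $1/\eta$ values $0,\eta/p,\dots,(1-\eta)/p$, we can choose the shift $s_i$ so that

$$py_i(x)\in[\tfrac12-\tfrac\eta2,\ \tfrac12+\tfrac\eta2)\pmod 1\tag{6}$$

holds for at most $\eta q$ values of $x$.

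Weil's bound for a nontrivial Dirichlet character modulo a polynomial of degree $nk$ says that its sum over the monic linear polynomials is at most $(nk-1)\sqrt q$ in absolute value [Ros02]. Hence

$$\Big|\sum_{x\in F_q}\mathbf e(\langle h,y(x)\rangle)\Big|\le nk\sqrt q\qquad\text{for }h\in\mathbb Z^n\setminus N\mathbb Z^n.\tag{7}$$

Let $z_i(x)\in Z_p$ be the integer nearest to $py_i(x)+\xi_{i,x}$, where the $\xi_{i,x}$ are independent and uniform in $[-\eta/2,\eta/2]$. By Poisson summation,

$$\mathbb E\,\omega^{\alpha_iz_i(x)}=\sum_{b\in\mathbb Z}K(py_i(x)-b)\,\omega^{\alpha_ib}=\sum_{h\equiv\alpha_i\ (\mathrm{mod}\ p)}\widehat K(h/p)\,\mathbf e(hy_i(x)).$$

Fix $\alpha\ne0$, multiply these identities over $i$, and sum over $x$. By (7), the frequencies outside $N\mathbb Z^n$ contribute at most $\Lambda^nnk\sqrt q$. For the other frequencies, take $i$ with $\alpha_i\ne0$. Then $h_i$ is a nonzero multiple of $N$, so their contribution is at most

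$$q\Lambda^{n-1}\sum_{j\ne0}|\widehat K(jN/p)|\le q\Lambda^{n-1}\frac{p^2}{3\eta N^2}\le\Lambda^{n-1}.$$

Thus the expectation of $\sum_x\omega^{\langle\alpha,z(x)\rangle}$ is $O(nd\Lambda^n\sqrt q)$.

The vector $z(x)$ is almost surely constant unless (6) holds for some $i$. So at most $n\eta q$ of the summands are random, and they are independent. By Hoeffding's inequality and a union bound, with positive probability all $p^n$ sums are within

$$O\big(\sqrt{n\eta q\cdot n\log p}\big)=O(n\sqrt q)$$

of their expectations. The method of conditional expectations finds such an outcome in the stated time. Every nontrivial sum is then $O(nd\Lambda^n\sqrt q)$, which is at most $\varepsilon q$ by the choice of $q$. $\square$

### 3.3 Other abelian groups

Claim 2.2 also applies to composite moduli, including even ones.

**Corollary 3.1** *Let $G$ be a finite abelian group of exponent $m\ge2$ that is generated by $n$ elements. Let $0<\varepsilon<1$ and $d'=\lceil\log m/\log(1/\varepsilon)\rceil$. There is a multiset in $G$ of size at most $720\,d'^2(2n)^{4d'+3}/\varepsilon^2$ on which every nontrivial character has average at most $\varepsilon$ in absolute value.*

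**Proof:** Take $k=2d'$, and let $q$ be the least power of $r$ with $q\ge(12k\Delta/\varepsilon)^2$. Then $Q\ge(\Delta m)^4$, so by Fact 1 we can make $|E(F_Q)|$ divisible by $(\Delta m)^2$. Since $E(F_Q)$ is a product of at most two cyclic groups, it has an element of order $\Delta m$.

Choose an admissible pair by Claim 2.1. The group $H$ of Claim 2.2 contains a copy of $Z_m^n$. Every subgroup of a finite abelian group is isomorphic to a quotient of it, so there is a surjection $\Phi:H\to G$.

Fix $P_0\in B$ and take the multiset $\{\Phi(\pi P-\pi P_0):P\in B\}$. A nontrivial character of $G$ pulls back to a nontrivial character of $H$, which extends to $E(F_Q)^n$. By Claim 2.2, its sum over the multiset is at most $\varepsilon q/4$ in absolute value, while $3q/4\le|B|\le5q/4$. $\square$

## 4 Conclusion and open questions

For $\varepsilon\le p^{-c}$ with $c$ fixed, the group $Z_p^n$ has explicit $\varepsilon$-discrepancy multisets of size $\mathrm{poly}(n)/\varepsilon^2$, with no further dependence on $p$.

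The degree of the polynomial grows with $1/c$. Theorem 1.2 is quadratic in $d$, but its factor $(\log\log p)^{2n}$ is exponential in $n$. It is natural to ask whether size $O((nd/\varepsilon)^2)$ can be attained for all parameters.

Alon and Mansour asked for an explicit construction of size $O(n\log p/\varepsilon^2)$. Theorem 1.1 provides one when $d$ is fixed and $n\le(\log p)^{1/(2d+2)}$. We do not settle their question in general.

## References

[AGHP92] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms* 3:289–304, 1992.

[AIK+90] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz and E. Szemerédi. Construction of a thin set with small Fourier coefficients. *Bull. London Math. Soc.* 22:583–590, 1990.

[AM95] N. Alon and Y. Mansour. $\varepsilon$-discrepancy sets and their applications for interpolation of sparse polynomials. *Information Processing Letters* 54:337–342, 1995.

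[AMN98] Y. Azar, R. Motwani and J. Naor. Approximating probability distributions using small sample spaces. *Combinatorica* 18:151–171, 1998.

[AR94] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures and Algorithms* 5:271–284, 1994.

[BDF+11] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Math. J.* 159:145–185, 2011.

[CC26] G. Cohen and I. Cohen. Wide replacement products meet Gray codes: toward optimal small-bias sets. In *CCC*, 2026. ECCC TR25-179.

[FFKW26] A. Forey, J. Fresán, E. Kowalski and Y. Wigderson. Jacobian graphs. arXiv:2603.13198, 2026.

[GHS02] P. Gaudry, F. Hess and N. Smart. Constructive and destructive facets of Weil descent on elliptic curves. *J. Cryptology* 15:19–46, 2002.

[GS91] A. Garcia and H. Stichtenoth. Elementary abelian $p$-extensions of algebraic function fields. *Manuscripta Math.* 72:67–79, 1991.

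[HMZ26] J.-T. Hsieh, S. Mohanty and R. Y. Zhang. Explicit almost-optimal $\varepsilon$-balanced codes via free expander walks. arXiv:2601.12606, 2026.

[JM21] A. Jalan and D. Moshkovitz. Near-optimal Cayley expanders for abelian groups. In *FSTTCS*, 24:1–24:23, 2021.

[JMRW22] F. G. Jeronimo, T. Mittal, S. Roy and A. Wigderson. Almost Ramanujan expanders from arbitrary expanders via operator amplification. In *FOCS*, 2022.

[Kat89] N. M. Katz. An estimate for character sums. *J. Amer. Math. Soc.* 2:197–200, 1989.

[LW90] G. Lachaud and J. Wolfmann. The weights of the orthogonals of the extended quadratic binary Goppa codes. *IEEE Trans. Inform. Theory* 36:686–692, 1990.

[Ros02] M. Rosen. *Number Theory in Function Fields*. Springer, 2002.

[RSW93] A. Razborov, E. Szemerédi and A. Wigderson. Constructing small sets that are uniform in arithmetic progressions. *Combinatorics, Probability and Computing* 2:513–518, 1993.

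[SV14] I. E. Shparlinski and J. F. Voloch. Generators of elliptic curves over finite fields. *Bull. Inst. Math. Acad. Sinica (N.S.)* 9:657–670, 2014.

[TS17] A. Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. In *STOC*, 2017.
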